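# STRONG CONVERGENCE AND SINGULAR VALUE RATES FOR SPLIT EQUALITY VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS WITH MULTI-VALUED DEMICONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a consistent split equality problem made of two continuous pseudomonotone variational inequalities and two countable families of multi-valued demicontractive mappings. The mappings have known constants, are closed at zero and satisfy the endpoint condition. We give two extragradient projection methods that converge strongly to the nearest solution without any compactness assumption. Their cost, counted in applications of the linear operators $A$, $B$ and their adjoints, is governed by singular values rather than norms. If $\sigma_k$ are the singular values of $(x,y)\mapsto Ax-By$ and $R$ is the initial distance to the solution set, then for every $p$ all but at most $2p-2$ iterates of the first method satisfy $\|Ax_n-By_n\|\le R(\sum_{k\le p}\sigma_k^{-2})^{-1/2}$. For the second method, the bound on the number of applications of $A$ does not involve $B$. Neither method needs to know a singular value. For every prescribed positive nonincreasing bound on the singular values, we prove a worst-case lower bound of the same order for deterministic methods.

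**Keywords:** split equality problem; variational inequality; multi-valued demicontractive mapping; extragradient method; singular values; lower complexity bound.

**2020 AMS Subject Classification:** 47H09, 47J25, 47B06, 49J40, 65Y20.

## 1. Introduction

Throughout, $H_1,H_2,H_3$ are real Hilbert spaces. The sets $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty, closed and convex, and the operators $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded and linear. On $H=H_1\times H_2$ we put $G(x,y)=Ax-By$.

The split feasibility problem of Censor and Elfving [2] asks, when $H_2=H_3$, for a point $x\in C$ with $Ax\in Q$. Moudafi and Al-Shemas [12] studied its symmetric form, in which $x$ and $y$ are fixed points of given mappings and $Ax=By$. Chidume et al. [3] extended this to countable families of multi-valued mappings of the following kind. We write $CB(H_1)$ for the family of nonempty closed bounded subsets of $H_1$, $d_H$ for the Hausdorff metric, and $\mathrm{Fix}(T)=\{x:x\in Tx\}$.

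**Definition 1.1.** A mapping $T:H_1\to CB(H_1)$ is called

(i) *$\kappa$-demicontractive*, where $0\le\kappa<1$, if $\mathrm{Fix}(T)\ne\emptyset$ and
$$d_H(Tx,Tx^*)^2\le\|x-x^*\|^2+\kappa\, d(x,Tx)^2\qquad(x\in H_1,\ x^*\in \mathrm{Fix}(T));$$

(ii) *closed at zero* if $x_n\to x$ and $d(x_n,Tx_n)\to0$ imply $x\in Tx$;

(iii) *demiclosed at zero* if the same holds when $x_n$ converges to $x$ only weakly.

Given $f:C\to H_1$, $g:Q\to H_2$ and families $\{T_i\}_{i\ge1}$, $\{S_i\}_{i\ge1}$, we look for $(x^*,y^*)\in C\times Q$ such that
$$\langle fx^*,x-x^*\rangle\ge0\quad(x\in C),\qquad \langle gy^*,y-y^*\rangle\ge0\quad(y\in Q),\tag{1}$$
$$x^*\in\bigcap_{i\ge1}\mathrm{Fix}(T_i),\qquad y^*\in\bigcap_{i\ge1}\mathrm{Fix}(S_i),\qquad Ax^*=By^*.\tag{2}$$
The solution set is denoted by $\Gamma$.

Kazmi, Furkan and Ali [8, Theorem 4.1] treated (1)–(2) by a simultaneous version of Korpelevich's extragradient method [10]. They assume that $f$ and $g$ are monotone and Lipschitz. Their mappings are demiclosed at zero, have demicontractive constants bounded away from $1$, and reduce to singletons at common fixed points (the *endpoint condition*). They obtain weak convergence, and strong convergence if the mappings are also hemicompact.

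Other strong convergence theorems for problems of this type are due to Eslamian [5] and to Izuchukwu, Okeke and Mewomo [7]. Quasimonotone split problems are considered in [15]. It is also known that the shrinking projection method [17] gives strong convergence without compactness, and Bauschke, Chen and Wang [1] showed that such a method does not need demiclosedness.

Our concern is the number of times $A$, $B$ and their adjoints have to be applied. In inverse problems these operators are usually compact and expensive to evaluate. Put $r_n=Ax_n-By_n$, and let $R$ be the distance from the starting point to $\Gamma$. With the step size $\|r_n\|^2/\|G^*r_n\|^2$, the argument of [8] yields
$$\sum_n\frac{\|r_n\|^2}{\|G\|^2}\le R^2,\tag{3}$$
so the best of $n$ residuals is $O(n^{-1/2})$. The standard complexity bounds for bilinearly coupled convex problems also depend on the operator through its norm [14]. For linear equations, in contrast, conjugate gradient methods profit from the decay of the singular values [6, 18]. We know of no earlier result of this kind for split problems with nonlinear fixed point constraints.

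We prove the following results under hypotheses weaker than those of [8], listed as (A1)–(A3) in Section 3.

* Algorithm 3.1 applies each of $A,B,A^*,B^*$ once per iteration and converges strongly. It improves (3) to
$$\sum_k\frac{\rho_{2k-1}^2}{\sigma_k(G)^2}\le R^2,$$
where $\rho_m$ is the $m$-th largest residual (Theorem 4.1). The best of $n$ residuals is therefore $O(n^{-s-1/2})$ if $\sigma_k(G)=O(k^{-s})$. It decays geometrically if the singular values do.
* Averaging improves the polynomial rate to $O(n^{-s-1})$. It keeps an explicit bound on the fixed point residuals of those mappings that are single-valued and nonexpansive (Corollary 4.1).
* Algorithm 3.2 converges strongly, with a bound on the applications of $A$ and $A^*$ that is independent of $B$ (Theorem 4.2). This covers split feasibility with a compact $A$, where $B=I$ and $G$ need not be compact.
* These orders cannot be improved by deterministic methods, in the worst case over operators with prescribed bounds on their singular values (Theorem 4.3 and Remark 4.1).

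The iteration of [8] does not satisfy these estimates (Example 5.1). The price of our methods is growing memory and the solution of finite-dimensional convex subproblems.

Several ingredients are borrowed. The convergence mechanism is that of [1, 17], and the line search goes back to Khobotov [9]. For linear equations, projecting onto the hyperplanes defined by past residuals is Craig's method [4]; see also [16]. Averaging orthogonal residuals is residual smoothing [19]. Counting different oracles separately follows Lan [11], and the lower bound adapts the resisting oracle technique of Nemirovsky [13]. Our contribution is the singular value estimates for (1)–(2), the separation of the costs of $A$ and $B$, and the matching lower bounds.

## 2. Preliminaries

We write $P_K$ for the metric projection onto a nonempty closed convex set $K$. For $s\in K$ it satisfies $\langle a-P_Ka,s-P_Ka\rangle\le0$, and hence
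$$\|P_Ka-s\|^2\le\|s-a\|^2-\|P_Ka-a\|^2.\tag{4}$$

**Definition 2.1.** A mapping $f:C\to H_1$ is *pseudomonotone* if $\langle fx,y-x\rangle\ge0$ implies $\langle fy,y-x\rangle\ge0$ for all $x,y\in C$. Every monotone mapping has this property.

**Definition 2.2.** For a bounded linear operator $L$ between Hilbert spaces, put
$$\sigma_k(L)=\sup_{\dim E=k}\ \min_{v\in E,\ \|v\|=1}\|Lv\|,$$
with $\sigma_k(L)=0$ if the domain has dimension less than $k$. Further, put
$$\Lambda_p(L)=\sum_{k=1}^p\sigma_k(L)^{-2}\in(0,\infty],\qquad \nu_L(t)=\min\{p\ge1:\Lambda_p(L)\ge t^2\}.$$

The sequence $\sigma_k(L)$ is nonincreasing and starts at $\|L\|$. For compact $L$ it is the usual sequence of singular values. Since $\Lambda_k(L)\le k\,\sigma_k(L)^{-2}$, we have
$$t^2\sigma_k(L)^2\le k\qquad\text{for }k=\nu_L(t).\tag{5}$$

**Lemma 2.1** (cf. [1, 17]). *Let $K_1\supseteq K_2\supseteq\cdots$ be a finite or infinite sequence of nonempty closed convex sets. Suppose that the points $p_j=P_{K_j}a$ satisfy $\|p_j-a\|\le R$. Then*
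$$\|p_j-p_l\|\le R\qquad\text{and}\qquad\sum_j\|p_{j+1}-p_j\|^2\le R^2.$$
*If the sequence is infinite, $\{p_j\}$ converges strongly. If its limit lies in a set $\Gamma\subseteq\bigcap_jK_j$, then it is the unique point of $\Gamma$ nearest to $a$.*

**Proof.** By (4), $\|p_l-p_j\|^2\le\|p_l-a\|^2-\|p_j-a\|^2$ for $l\ge j$. This gives both bounds. It also shows that $\|p_j-a\|$ increases to a limit, so $\{p_j\}$ is a Cauchy sequence. For the last assertion, apply (4) with $K=K_j$ and $s\in\Gamma$, and let $j\to\infty$. ∎

Let $f:C\to H_1$ be continuous and pseudomonotone. Suppose that the solution set $\mathrm{Sol}(f)$ of the first inequality in (1) is nonempty. For $x\in H_1$ put $p=P_Cx$ and $u(\lambda)=P_C(p-\lambda fp)$. Let $\lambda$ be the largest of the numbers $1,\frac12,\frac14,\dots$ for which
$$2\lambda\|fp-fu(\lambda)\|\le\|p-u(\lambda)\|,\tag{6}$$
and define the *extragradient mapping* $T_0$ by
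$$u=u(\lambda),\qquad T_0x=P_C(p-\lambda fu).$$

**Lemma 2.2.** *The mapping $T_0$ is well defined, and:*

(i) *$\|T_0x-s\|\le\|x-s\|$ for $s\in\mathrm{Sol}(f)$;*

(ii) *$\|x-p\|\le\|x-T_0x\|$ and $\|p-u\|\le2\|x-T_0x\|$;*

(iii) *if $x_n\to\bar x$ and $x_n-T_0x_n\to0$, then $\bar x\in\mathrm{Sol}(f)$.*

**Proof.** We use the following observation.

$(*)$ Let $p_n\in C$, $\lambda_n>0$ and $u_n=P_C(p_n-\lambda_nfp_n)$. If $p_n\to\bar x$, $u_n\to\bar x$ and $(p_n-u_n)/\lambda_n\to0$, then $\bar x\in\mathrm{Sol}(f)$.

It follows by passing to the limit in $\langle fp_n,v-u_n\rangle\ge\langle p_n-u_n,v-u_n\rangle/\lambda_n$ for $v\in C$.

Suppose that (6) failed for every $\lambda=2^{-j}$. Since $u(\lambda)\to p$, continuity would give $\|p-u(\lambda)\|/\lambda\to0$, and so $p\in\mathrm{Sol}(f)$ by $(*)$. But then $u(1)=p$ and (6) holds for $\lambda=1$. Hence $T_0$ is well defined. Put $c=T_0x$.

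(i) Pseudomonotonicity gives $\langle fu,s-u\rangle\le0$. From (4),
$$\begin{aligned}\|c-s\|^2&\le\|p-s\|^2-\|p-c\|^2+2\lambda\langle fu,u-c\rangle\\&=\|p-s\|^2-\|p-u\|^2-\|u-c\|^2+2\langle p-\lambda fu-u,c-u\rangle .\end{aligned}$$
By the definition of $u$ and (6), the last term is at most $2\lambda\langle fp-fu,c-u\rangle\le\|p-u\|\,\|c-u\|$. Thus $\|c-s\|\le\|p-s\|\le\|x-s\|$.

(ii) Since $c\in C$, both $\|x-p\|$ and $\|p-c\|$ are at most $\|x-c\|$. Moreover, $\|c-u\|\le\lambda\|fp-fu\|\le\frac12\|p-u\|$. The triangle inequality gives the claim.

(iii) By (ii), the corresponding points $p_n$ and $u_n$ tend to $\bar x$. If $\lambda_n\not\to0$, apply $(*)$ to a subsequence. If $\lambda_n\to0$, then $u_n'=P_C(p_n-2\lambda_nfp_n)\to\bar x$. For large $n$ the value $2\lambda_n$ violates (6), so
$$\|p_n-u_n'\|/(2\lambda_n)<2\|fp_n-fu_n'\|\to0,$$
and $(*)$ applies again. ∎

**Lemma 2.3.** *Let $L$ be a bounded linear operator between Hilbert spaces.*

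(i) *If $Lv_1,\dots,Lv_p$ are orthonormal, then $\sigma_p(L)>0$ and $\sum_{i=1}^p\|v_i\|^2\ge\Lambda_p(L)$.*

(ii) *If $u_1,u_2,\dots$ are orthonormal and the vectors $L^*u_j$ are pairwise orthogonal, then fewer than $k$ indices $j$ satisfy $\|L^*u_j\|>\sigma_k(L)$.*

**Proof.** (i) For $c\in\mathbb R^p$ put $Vc=\sum c_iv_i$. Then $\|LVc\|=\|c\|$, so $V$ is injective. Let $0<\mu_1\le\dots\le\mu_p$ be the eigenvalues of $V^*V$. On the span of the first $k$ eigenvectors,
$$\|Vc\|^2\le\mu_k\|c\|^2=\mu_k\|LVc\|^2.$$
Hence $\sigma_k(L)^2\ge1/\mu_k$. It remains to note that $\sum\|v_i\|^2=\sum\mu_k$.

(ii) Suppose that $b_j=\|L^*u_j\|>\sigma_k(L)$ for $k$ indices $j$. For $v=\sum c_jL^*u_j/b_j$, summed over these indices, we have $\|v\|^2=\sum c_j^2$ and $\langle Lv,u_j\rangle=c_jb_j$. By Bessel's inequality, $\|Lv\|\ge(\min b_j)\|v\|$ on a $k$-dimensional subspace. This contradicts the definition of $\sigma_k(L)$. ∎

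## 3. Extragradient Projection Algorithms

We work under the following assumptions, all of which follow from those of [8, Theorem 4.1].

**(A1)** $f$ and $g$ are continuous and pseudomonotone.

**(A2)** For each $i\ge1$, the mappings $T_i:H_1\to CB(H_1)$ and $S_i:H_2\to CB(H_2)$ are closed at zero and $\kappa_i$-demicontractive, with a known $\kappa_i\in[0,1)$. Moreover, $T_ix=\{x\}$ for $x\in\bigcap_{j\ge1}\mathrm{Fix}(T_j)$, and $S_iy=\{y\}$ for $y\in\bigcap_{j\ge1}\mathrm{Fix}(S_j)$.

**(A3)** $\Gamma\ne\emptyset$.

We allow $\sup_i\kappa_i=1$. Let $T_0$ and $S_0$ be the extragradient mappings of $f$ and $g$, and put $\kappa_0=0$. Fix a starting point $a\in H$ and positive tolerances $\eta_1\ge\eta_2\ge\cdots$ tending to $0$. Put
$$R=d(a,\Gamma),\qquad \delta_n=\tfrac12\Big(1-\max_{0\le i\le n}\kappa_i\Big)\eta_n .$$

The *$n$-th test* at $z=(x,y)$ selects arbitrary points $w_i\in T_ix\times S_iy$ for $0\le i\le n$. The point $z$ *passes* if $\|z-w_i\|\le\eta_n$ for all these $i$. Otherwise the test takes an $i$ with $\|z-w_i\|>\eta_n$ and returns the half-space
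$$\{z'\in H:\ 2\langle z-w_i,z-z'\rangle\ge(1-\kappa_i)\|z-w_i\|^2\}.\tag{7}$$
A test does not use $A$ or $B$.

**Lemma 3.1.** *Assume (A1)–(A3).*

(i) *The half-space (7) contains $\Gamma$, and its distance from $z$ exceeds $\delta_n$.*

(ii) *If $z_n$ passes the $n$-th test for every $n$, $z_n\to\bar z$ and $G\bar z=0$, then $\bar z\in\Gamma$.*

**Proof.** Let $s=(x^*,y^*)\in\Gamma$ and $i\ge1$. By the endpoint condition, every point of $T_ix$ lies within $d_H(T_ix,T_ix^*)$ of $x^*$, and likewise for $S_i$. Therefore
$$\|w_i-s\|^2\le\|z-s\|^2+\kappa_i\|z-w_i\|^2.$$
For $i=0$ this holds by Lemma 2.2(i). Expanding the left side shows that $s$ lies in (7). The distance from $z$ to (7) is $\frac12(1-\kappa_i)\|z-w_i\|>\delta_n$. Part (ii) follows from closedness at zero and Lemma 2.2(iii). ∎

**Algorithm 3.1.** Start with $K=H$. For $n=1,2,\dots$:

*Step 1.* Apply the $n$-th test to $z=P_Ka$. If it fails, intersect $K$ with the returned half-space and repeat Step 1. If it passes, put $z_n=(x_n,y_n)=z$.

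*Step 2.* Compute $r_n=Ax_n-By_n$ and replace $K$ by
$$K\cap\{(x,y):\langle A^*r_n,x\rangle=\langle B^*r_n,y\rangle\}.\tag{8}$$

**Remark 3.1.** Each iteration applies each of $A,B,A^*,B^*$ once. The set $K$ is defined by finitely many linear constraints, so $P_Ka$ is found from a finite-dimensional quadratic program. No norm, singular value or Lipschitz constant is used.

The second algorithm freezes the unknown part of $Ax$ on a ball and works there with $B$ alone. The radius of the ball is adjusted as in a trust-region method. The algorithm keeps finite-dimensional subspaces $U\subseteq W\subseteq H_3$, and stores $A^*$ on $U$ and $B^*$ on $W$.

**Algorithm 3.2.** Choose $\tau>0$ and positive numbers $\varepsilon_1\ge\varepsilon_2\ge\cdots$ tending to $0$. Start with $K=H$, $U=W=\{0\}$, $t=\tau$ and $n=1$. Repeat the following *round*.

*Step 1.* Put $c=(c_1,c_2)=P_Ka$, compute $Ac_1$, and define $q(y)=P_{U^\perp}(Ac_1-By)$.

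*Step 2.* Put
$$K'=\{z\in K:\|z-c\|\le t\},\qquad E=\{(x,y)\in K':\|P_Wq(y)\|\le\varepsilon_n/4\}.$$
If $E=\emptyset$, let $d$ be the element of least norm in $\{P_Wq(y):(x,y)\in K'\}$, with $d=0$ if $K'=\emptyset$, and go to Step 4. Otherwise apply the $n$-th test to $z=(x,y)=P_Ec$.

* (a) If it fails, intersect $K$ with the returned half-space and repeat Step 2.
* (b) If it passes, compute $h=P_{W^\perp}q(y)$. If $\|h\|>\varepsilon_n/2$, put $u=h/\|h\|$, adjoin $u$ and $BB^*u$ to $W$, and repeat Step 2. If $\|h\|\le\varepsilon_n/2$, go to Step 3.

*Step 3.* If $\|Gz\|\le\varepsilon_n$, output $z_n=z$, replace $n$ by $n+1$ and $t$ by $t/2$, and end the round. Otherwise put $d=P_{U^\perp}A(x-c_1)$.

*Step 4.* If $d\ne0$, put $v=d/\|d\|$, adjoin $v$ and $AA^*v$ to both $U$ and $W$, and intersect $K$ with $\{z:P_UGz=0\}$. Then replace $t$ by $2t$ if $\|P_Ka-c\|>t$, and by $t/2$ otherwise.

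The affine map $y\mapsto P_Wq(y)$ has finite rank and is known from the stored data. The element of least norm in Step 2 exists because $K'$ is convex and weakly compact.

## 4. Main results

We begin with strong convergence and the singular value estimate for Algorithm 3.1.

**Theorem 4.1.** *Assume (A1)–(A3). Then Algorithm 3.1 has the following properties.*

(i) *It is well defined, and at most $R^2/\delta_n^2$ tests fail during its first $n$ iterations.*

(ii) *The sequence $\{(x_n,y_n)\}$ converges strongly to the unique point of $\Gamma$ nearest to $a$.*

(iii) *Let $\rho_m$ be the $m$-th largest of the numbers $\|Ax_n-By_n\|$, counted with multiplicity, with $\rho_m=0$ if fewer than $m$ of them are nonzero. Then $\rho_{2k-1}=0$ whenever $\sigma_k(G)=0$, and*
$$\sum_{k:\ \sigma_k(G)>0}\frac{\rho_{2k-1}^2}{\sigma_k(G)^2}\le R^2.\tag{9}$$

(iv) *For every $p\ge1$, all but at most $2p-2$ indices $n$ satisfy*
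$$\|Ax_n-By_n\|\le R\,\Lambda_p(G)^{-1/2}.\tag{10}$$
*In particular, for $\varepsilon>0$, any $2\nu_G(R/\varepsilon)-1$ iterates include one with $\|Ax_n-By_n\|\le\varepsilon$.*

**Proof.** (i) By Lemma 3.1(i), and because $G$ vanishes on $\Gamma$, the set $K$ always contains $\Gamma$. The tested points are thus projections of $a$ onto decreasing closed convex sets, and they lie within $R$ of $a$. After a failed test in one of the first $n$ iterations, the next tested point is more than $\delta_n$ away. Lemma 2.1 gives the claim.

(ii) By Lemma 2.1, $z_n$ converges strongly to some $\bar z$, and
$$\sum_n\|z_{n+1}-z_n\|^2\le R^2.\tag{11}$$
For $m>n$, the point $z_m$ satisfies the constraint added in (8). This means that
$$\langle r_n,r_m\rangle=0\qquad(m>n).\tag{12}$$
Hence $\|G\bar z\|^2=\lim_n\langle r_n,r_{n+1}\rangle=0$. By Lemma 3.1(ii), $\bar z\in\Gamma$, and by Lemma 2.1 it is the nearest point.

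(iii) Since $r_n\to0$, the numbers $\rho_m$ are well defined. Group the iterates in disjoint pairs and put
$$v_i=z_{2i-1}-z_{2i},\qquad b_i=\|Gv_i\|.$$
By (12), the vectors $Gv_i=r_{2i-1}-r_{2i}$ are pairwise orthogonal, and
$$b_i^2=\|r_{2i-1}\|^2+\|r_{2i}\|^2\to0.$$
By (11), $\sum_i\|v_i\|^2\le R^2$. Discard the pairs with $b_i=0$, and renumber the others so that $b_1\ge b_2\ge\cdots$.

Suppose that at least $p$ pairs remain. Lemma 2.3(i), applied to the vectors $v_i/b_i$, gives $\sigma_p(G)>0$ and
$$\sum_{i=1}^j\frac{\|v_i\|^2}{b_i^2}\ge\sum_{i=1}^j\frac1{\sigma_i(G)^2}\qquad(1\le j\le p).$$
Multiply the $j$-th inequality by $b_j^2-b_{j+1}^2\ge0$ if $j<p$, and by $b_p^2$ if $j=p$. Adding the results gives
$$\sum_{i=1}^p\frac{b_i^2}{\sigma_i(G)^2}\le\sum_{i=1}^p\|v_i\|^2\le R^2.\tag{13}$$

If $\rho_{2k-1}>0$, the $2k-1$ largest residuals belong to at least $k$ different pairs. Each of these pairs has $b_i\ge\rho_{2k-1}$. So at least $k$ pairs remain, $\sigma_k(G)>0$ and $b_k\ge\rho_{2k-1}$. Now (9) follows from (13).

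(iv) If $\sigma_p(G)=0$, then $\rho_{2p-1}=0$. Otherwise, (9) and the monotonicity of $\rho_m$ give $\rho_{2p-1}^2\Lambda_p(G)\le R^2$. In both cases (10) fails for at most $2p-2$ indices. For the last assertion take $p=\nu_G(R/\varepsilon)$. ∎

The bounds (9) and (10) do not depend on the tolerances $\eta_n$. Higher accuracy in the nonlinear constraints therefore costs more tests, but leaves the bound on the applications of $A$ and $B$ unchanged.

Orthogonality of the residuals has a further consequence.

**Corollary 4.1.** *Assume (A1)–(A3). Among the iterates $z_{p+1},\dots,z_{4p}$ of Algorithm 3.1, choose $p$ with the smallest residuals, and let $\bar z_p=(\bar x_p,\bar y_p)$ be their mean. Then $\bar z_p$ converges strongly to the point of $\Gamma$ nearest to $a$, and*
$$\|A\bar x_p-B\bar y_p\|\le\frac{R}{\sqrt{p\,\Lambda_p(G)}}.\tag{14}$$
*If $i\le p$ and $T_i$ is single-valued and nonexpansive, then*
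$$\|\bar x_p-T_i\bar x_p\|^2\le\eta_p^2+2R\eta_p.$$
*The same holds for $S_i$ and $\bar y_p$.*

**Proof.** Convergence follows from Theorem 4.1(ii). Let $J$ be the set of chosen indices. Each $j\in J$ satisfies (10), and (12) gives $\|G\bar z_p\|^2=p^{-2}\sum_{j\in J}\|r_j\|^2$. This proves (14).

For $j\in J$ we have $\|x_j-T_i\bar x_p\|\le\eta_p+\|x_j-\bar x_p\|$, and $\|x_j-\bar x_p\|\le R$ by Lemma 2.1. Hence
$$\|\bar x_p-T_i\bar x_p\|^2=\frac1p\sum_{j\in J}\big(\|x_j-T_i\bar x_p\|^2-\|x_j-\bar x_p\|^2\big)\le\eta_p^2+2R\eta_p.\qquad∎$$

Next we separate the costs of the two operators.

**Theorem 4.2.** *Assume (A1)–(A3). Algorithm 3.2 outputs an infinite sequence $\{z_n\}$ such that $z_n$ passes the $n$-th test and $\|Gz_n\|\le\varepsilon_n$. This sequence converges strongly to the point of $\Gamma$ nearest to $a$. Put*
$$R_\tau=\max\{R,\tau\},\qquad N_n=2n+226\,\nu_A(R_\tau/\varepsilon_n)+\log_2(2R_\tau/\tau).$$
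*Up to the output of $z_n$:*

(i) *there are at most $N_n$ rounds, and at most $5N_n$ applications of $A$ and $A^*$;*

(ii) *there are at most $452\,\nu_B(R_\tau/\varepsilon_n)+7N_n$ applications of $B$ and $B^*$;*

(iii) *at most $N_n+7R_\tau^2/\delta_n^2$ tests fail.*

**Proof.** In Steps 1–3 we always have $\Gamma\subseteq K\subseteq\{z:P_UGz=0\}$. Each vector $v$ of Step 4 is orthogonal to the current $U$, which contains $v'$ and $AA^*v'$ for every earlier such vector $v'$. Hence the vectors $v$ are orthonormal, and the vectors $A^*v$ are pairwise orthogonal. In the same way, the vectors $u$ of Step 2(b) are orthonormal, and the vectors $B^*u$ are pairwise orthogonal. Lemma 2.3(ii) applies to both families.

*Each round is finite.* Consider a round with radius $t$ and index $m$. During the round the sets $E$ decrease and stay within $t$ of $c$. By Lemma 2.1, the squared distances between consecutive tested points $z,z'$ of the round sum to at most $t^2$.

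If $z$ fails the test, then $\|z-z'\|>\delta_m$. If $z$ produces a vector $u$, then $\langle u,q(y)\rangle>\varepsilon_m/2$, whereas $\langle u,q(y')\rangle\le\varepsilon_m/4$ because $u$ has been adjoined to $W$. Since $u\perp U$, subtraction gives
$$\varepsilon_m/4<\langle B^*u,y'-y\rangle\le\|B^*u\|\,\|z-z'\|.\tag{15}$$
As $\|B^*u\|\le\|B\|$, both events occur only finitely often in the round.

*The radii are square summable.* Call a round *long* if it doubles $t$, and *short* if it halves $t$. In a long round, $t$ is less than the distance between two successive centres $c$. By Lemma 2.1, $\sum_{\rm long}t^2\le R^2$. In particular, $t\le2R_\tau$ at all times.

After any finite number of rounds, the square of the current radius equals
$$\tau^2+3\sum_{\rm long}t^2-\tfrac34\sum_{\rm short}t^2.$$
This is positive, so $\sum_{\rm short}t^2\le\frac{16}3R_\tau^2$. Summing over all rounds,
$$\sum t^2\le7R_\tau^2.\tag{16}$$

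*Short rounds without output.* We claim that such a round, with index $m$, produces a vector $v$ with
$$t\,\|A^*v\|>\varepsilon_m/4.\tag{17}$$

Suppose first that $d$ comes from Step 3. Then $Gz=P_{U^\perp}Gz=d+q(y)$, with $\|q(y)\|\le3\varepsilon_m/4$ and $\|Gz\|>\varepsilon_m$. Therefore
$$\varepsilon_m/4<\|d\|=\langle A^*v,x-c_1\rangle\le t\,\|A^*v\|.$$

Suppose instead that $E=\emptyset$. Since the round is short, the next centre $c^+$ belongs to $K'$. Thus $K'\ne\emptyset$, and so $\|d\|>\varepsilon_m/4$. The vector $d$ lies in $W\cap U^\perp$ and has least norm in a convex set that contains $P_Wq(c_2^+)$. Hence
$$\langle v,Ac_1-Bc_2^+\rangle\ge\|d\|.$$
Step 4 enforces $\langle v,Ac_1^+-Bc_2^+\rangle=0$. Subtracting gives $\langle A^*v,c_1-c_1^+\rangle>\varepsilon_m/4$, which proves (17).

*Counting the rounds.* Consider $N$ initial rounds, all with index at most $n$, and put $k=\nu_A(R_\tau/\varepsilon_n)$. At most $n$ short rounds have an output. Fewer than $k$ have $\|A^*v\|>\sigma_k(A)$. By (17), each remaining short round satisfies $1<16\,\sigma_k(A)^2t^2/\varepsilon_n^2$. By (16) and (5), there are at most $112k$ of these. So there are at most $n+113k$ short rounds.

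Since $t\le2R_\tau$, the number of long rounds exceeds the number of short ones by at most $\log_2(2R_\tau/\tau)$. Hence $N\le N_n$. In particular, $z_n$ is eventually output.

A round computes at most the five vectors $Ac_1$, $Ax$, $A^*v$, $AA^*v$ and $A^*AA^*v$ by means of $A$ and $A^*$. This proves (i).

*Counting the applications of $B$.* Put $l=\nu_B(R_\tau/\varepsilon_n)$. Fewer than $l$ vectors $u$ have $\|B^*u\|>\sigma_l(B)$. At most $N$ are produced by the last tested point of a round. By (15), every other $u$ satisfies $1<16\,\sigma_l(B)^2\|z-z'\|^2/\varepsilon_n^2$. By (16) and (5), there are at most $112\,l$ of these. So at most $113\,l+N$ vectors $u$ occur.

Each of them costs four applications, namely $By$, $B^*u$, $BB^*u$ and $B^*BB^*u$. Each round costs at most three more, namely a final $By$, $B^*v$ and $B^*AA^*v$. The total is at most
$$452\,l+7N,\tag{18}$$
which proves (ii). A round contains at most $1+t^2/\delta_n^2$ failed tests, so (16) gives (iii).

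*Convergence.* By Lemma 2.1 the centres converge strongly to some $\bar z$. By (16) the radii tend to $0$, so $z_n\to\bar z$. Since $\varepsilon_n\to0$, we have $G\bar z=0$. Lemmas 3.1(ii) and 2.1 show that $\bar z$ is the point of $\Gamma$ nearest to $a$. ∎

For the lower bounds it suffices to consider the special case
$$\begin{gathered}H_1=H_3=C=\ell^2,\qquad H_2=Q=\mathbb R,\qquad a=0,\\ B=0,\qquad f=g=0,\qquad T_i=T,\quad S_i=I\quad(i\ge1),\end{gathered}\tag{19}$$
with $T$ single-valued. Here $\sigma_k(G)=\sigma_k(A)$.

An *$(N,M)$-method* is a deterministic rule that applies $A$ or $A^*$ at most $N$ times in total, evaluates $T$ at most $M$ times, and returns a point $\hat x$. Each argument, and the output, may depend in any way on the earlier answers.

**Theorem 4.3.** *Let $\alpha_1\ge\alpha_2\ge\cdots>0$, let $R_0>0$, and let $N,M\ge0$ be integers. Put*
$$\theta=\frac{R_0}{5}\Big(\sum_{k=1}^{N+2}\alpha_k^{-2}\Big)^{-1/2}.$$
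*For every $(N,M)$-method there is a problem (19) of each of the following two kinds. Both satisfy (A1)–(A3), $d(0,\Gamma)\le R_0$, and $\sigma_k(A)\le\alpha_k$ for all $k$.*

(i) *$T$ is $0$-demicontractive and demiclosed at zero, and*
$$\|A\hat x\|\ge\theta\qquad\text{or}\qquad\|\hat x-T\hat x\|>2\theta/\alpha_1.$$

(ii) *$T$ is the projection onto a hyperplane, and*
$$\|A\hat x\|\ge\theta/\sqrt{N+1}\qquad\text{or}\qquad\|\hat x-T\hat x\|>2\theta/\alpha_1.$$

**Proof.** By adding calls, we may suppose that the method makes exactly $N$ applications and finally evaluates $T$ at $\hat x$. Put $t_j=4\theta/\alpha_j$. We shall choose orthonormal vectors $e_1,\dots,e_{N+2}\in H_1$ and $u_1,\dots,u_{N+1}\in H_3$, and define
$$\xi_j(x)=\frac{\langle x,e_j\rangle}{t_j},\qquad Ax=2\theta\sum_{j=1}^{N+1}\big(\xi_j(x)-\xi_{j+1}(x)\big)u_j.\tag{20}$$

Every $k$-dimensional subspace contains a unit vector $x$ orthogonal to all $e_j$ with $j<k$. For such $x$,
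$$\|Ax\|\le4\theta\Big(\sum_{j\ge k}\xi_j(x)^2\Big)^{1/2}\le\frac{4\theta}{t_k}=\alpha_k.$$
Thus $\sigma_k(A)\le\alpha_k$.

The vectors are chosen while the method runs. Call a unit vector *fresh* if it is orthogonal to all vectors of its space that have occurred so far, including the current argument. Choose $e_1$ at the start. At the $j$-th application of $A$ or $A^*$, choose fresh vectors $u_j$ and $e_{j+1}$. After the method has stopped, choose fresh vectors $u_{N+1}$ and $e_{N+2}$.

At the $j$-th application, an argument of $A$ is orthogonal to all $e_l$ with $l>j$, and an argument of $A^*$ is orthogonal to all $u_l$ with $l\ge j$. The answer required by (20) therefore involves only vectors already chosen, and we give that answer.

(i) Repeated arguments of $T$ receive their earlier answers. Suppose that the $m$-th evaluation has a new argument $x$ and comes after exactly $j-1$ applications. Answer
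$$Tx=\begin{cases}x+t_j(1-\xi_j(x))\,e_j,&\text{if }\xi_j(x)<\frac12,\\[2pt] x+2^{-m}R_0\,g_m,\quad g_m\text{ fresh},&\text{if }\xi_j(x)\ge\frac12.\end{cases}\tag{21}$$
At the end put
$$s=\sum_{j=1}^{N+2}t_je_j+\sum_m2^{-m}R_0\,g_m,$$
where the second sum runs over the vectors $g_m$ that were chosen. Define $Tx=s$ at every point that was not an argument of $T$.

All $e_j$ and $g_m$ are orthonormal. Hence $As=0$ and $\|s\|^2\le(\frac{16}{25}+\frac13)R_0^2<R_0^2$. The point $s$ was not an argument, since it is not orthogonal to $e_{N+2}$. No argument is a fixed point, so $\mathrm{Fix}(T)=\{s\}$.

In both cases of (21), $Tx$ is the projection of $x$ onto a hyperplane through $s$. Thus $\|Tx-s\|\le\|x-s\|$ for all $x$. If $x_n-Tx_n\to0$, then $x_n$ eventually avoids the finitely many arguments, and so $x_n\to s$. Hence $T$ is demiclosed at zero.

Finally, consider the first evaluation of $T$ at $\hat x$. In the first case of (21),
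$$\|\hat x-T\hat x\|>t_j/2\ge2\theta/\alpha_1.$$
In the second case, $e_{j+1}$ is chosen later, so $\xi_{j+1}(\hat x)=0$ and
$$\|A\hat x\|\ge\langle A\hat x,u_j\rangle=2\theta\,\xi_j(\hat x)\ge\theta.$$

(ii) Let $T$ be the projection onto $\{x:\xi_1(x)=1\}$. The point $s=\sum_jt_je_j$ satisfies $Ts=s$, $As=0$ and $\|s\|\le R_0$. If $\xi_1(\hat x)<\frac12$, then $\|\hat x-T\hat x\|>2\theta/\alpha_1$. Otherwise, since $\xi_{N+2}(\hat x)=0$,
$$\sqrt{N+1}\,\|A\hat x\|\ge\sum_{j=1}^{N+1}\langle A\hat x,u_j\rangle=2\theta\,\xi_1(\hat x)\ge\theta.\qquad∎$$

**Remark 4.1.** Let $\varepsilon>0$, and let $\nu$ be the least $p$ with $\sum_{k\le p}\alpha_k^{-2}\ge R_0^2/\varepsilon^2$. Suppose that an $(N,M)$-method guarantees $\|A\hat x\|\le\varepsilon$ and $\|\hat x-T\hat x\|\le\varepsilon/\alpha_1$ on all problems (19) with $T$ as in (i), $d(0,\Gamma)\le R_0$ and $\sigma_k(A)\le\alpha_k$. Then $\theta\le\varepsilon$. Since $\alpha_k^{-2}$ is nondecreasing, this gives $\nu\le25(N+2)$, that is,
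$$N\ge\nu/25-2,$$
however large $M$ is.

Algorithm 3.1 with $\eta_1\le\varepsilon/\alpha_1$ achieves this guarantee within $2\nu-1$ iterations. It is therefore optimal up to absolute constants. In the same sense, part (ii) shows that the order of (14) is optimal for nonexpansive mappings.

Both operators can also be used optimally at the same time, if a bound $R_0\ge R$ is known. Take $\tau=R_0$ and $\varepsilon_1=\varepsilon$. Run Algorithm 3.2 and its copy with the two sides interchanged, in alternate rounds, until one of them gives an output. By Theorem 4.2(i), each copy makes $O(\min\{\nu_A(R_0/\varepsilon),\nu_B(R_0/\varepsilon)\})$ rounds. By (18), $A$ and $A^*$ are then applied $O(\nu_A(R_0/\varepsilon))$ times, and $B$ and $B^*$ are applied $O(\nu_B(R_0/\varepsilon))$ times. By Theorem 4.3 and its mirror image, neither order can be improved.

We leave open whether these rates can be attained with bounded memory, and whether Theorem 4.3 extends to randomized methods.

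## 5. Numerical Examples

The first example shows that the iteration of [8] does not satisfy (10), even when $G$ has rank one.

**Example 5.1.** Let $H_1=\mathbb R^2$ and $H_2=H_3=Q=\mathbb R$. Let $A(\xi,\zeta)=\zeta$, $B=0$, $f=g=0$, and let $T_i$ and $S_i$ be the identity for $i\ge1$. Let $C$ be the closed unit disc centred at $(0,1)$. Then $\Gamma=\{(0,0)\}\times\mathbb R$. We start at $x=(1,1)$, $y=0$. The variable $y$ never changes.

With the admissible step size $\gamma_n=1$, the iteration of [8] sends $(\xi,\zeta)$ to
$$P_C(\xi,0)=(0,1)+\frac{(\xi,-1)}{\sqrt{1+\xi^2}}.$$
By induction,
$$x_n=\Big(n^{-1/2},\ 1-\sqrt{1-1/n}\Big),\qquad |Ax_n-By_n|\ge\frac1{2n}.$$

Algorithm 3.1 accepts $x_1=(1,1)$ and adds the constraint $\zeta=0$. Hence $r_n=0$ for all $n\ge2$. Here $T_0=P_C$. By (7), a failed test at $(\xi,0)$ replaces $\xi$ by
$$\xi\Big(1-\frac{h}{2(1+h)}\Big),\qquad h=\sqrt{1+\xi^2}.$$
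The factor lies in $(\frac12,\frac34]$. After $m\ge1$ failed tests, the distance to $\Gamma$ is therefore at most $(3/4)^m$.

**Example 5.2.** Let $H_1=H_2=H_3=L^2(0,1)$, and let $A=B$ be the Volterra operator $x\mapsto\int_0^{\,\cdot}x(t)\,dt$. Its singular values are $2/((2k-1)\pi)$. Since $GG^*=2AA^*$,
$$\|G\|^2=\frac8{\pi^2},\qquad\Lambda_p(G)=\frac{\pi^2p(4p^2-1)}{24}.$$
Take any nonlinear data satisfying (A1)–(A3) with $R\le1$. The table lists the number of iterations within which a residual $\|Ax_n-By_n\|\le\varepsilon$ is guaranteed. The entries are values of the bounds, not measured iteration counts, and they do not include the cost of the tests or of the quadratic programs.

| $\varepsilon$ | from an estimate of type (3): $\lceil 8/(\pi\varepsilon)^2\rceil$ | from Theorem 4.1: $2\nu_G(1/\varepsilon)-1$ |
|---|---|---|
| $10^{-1}$ | 82 | 7 |
| $10^{-2}$ | 8 106 | 37 |
| $10^{-3}$ | 810 570 | 169 |
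| $10^{-4}$ | 81 056 947 | 787 |
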